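# A Simple Proof of Global Convergence of the Cautious BFGS Method for Nonconvex Unconstrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Fukushima showed that the cautious BFGS method, with Wolfe-type or backtracking Armijo-type line search, satisfies $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$ without convexity of $f$. We give a short, self-contained proof for continuously differentiable functions that are bounded below and have a Lipschitz continuous gradient on the initial level set. One argument covers both line searches. It uses no trace recursion, no potential function and no estimate of the angle between the search direction and the gradient.

**Key words:** unconstrained optimization, BFGS method, cautious update, global convergence

## 1 Introduction

The BFGS method is among the most widely used methods for unconstrained minimization. Powell [11] proved its global convergence with Wolfe-type line search for smooth convex problems, whereas the examples of Dai [4] and Mascarenhas [9] show that it can fail on nonconvex ones. Li and Fukushima [7] restored convergence by skipping the update whenever the observed curvature is small relative to the gradient. Their main result [7, Theorems 3.1–3.3] assumes that the gradient is Lipschitz continuous on a bounded convex set containing the initial level set. It states that a subsequence of the gradients tends to zero, and that the whole sequence does so if only finitely many updates are made.

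The proof in [7] has four cases, according to the line search and to whether the number of updates is finite. The two main cases rest on different arguments, for which the reader is referred to Byrd and Nocedal [2] and to Byrd, Nocedal and Yuan [3]. The shortest alternative known to us is to adapt the proofs for convex problems in [10, Theorem 6.5] and [5], which work directly with the potential $\operatorname{tr}B-\ln\det B$ of [2]. Gao and Goldfarb [6] treat a block method with skipped updates along the lines of [11].

All these proofs combine two mechanisms. The determinant recursion corrects small eigenvalues of the matrices $B_k$, and the negative term in the trace recursion corrects large ones. Xie's recent analysis of nonsmooth convex problems [13] avoids bounding the trace, but still relies on the negative term of the update.

The aim of this paper is to show that the second mechanism is not needed for the theorem of Li and Fukushima. Suppose that the gradients stay away from zero. Then the norm of the matrix is $O(j)$ after $j$ updates, and the $j$th updating iteration either doubles the determinant or reduces $f$ by at least a constant multiple of $1/j$. Since the determinant is $O(j^n)$, the latter happens often enough to drive $f$ to $-\infty$.

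The individual tools are classical. Comparing the determinant recursion with a polynomial upper bound goes back to Powell [11], and counting favorable iterations is familiar from [2, 11]. The linear bound on the norm is also known; see, e.g., [8, Lemma 4.1]. The idea that linear growth of $\|B_k\|$ does not obstruct convergence comes from Powell's work on trust region methods [12]. Our contribution is the observation that these tools suffice for the BFGS method with line search, which we have not seen elsewhere.

Section 2 states the algorithm and its elementary properties. Section 3 proves global convergence, and Section 4 compares the proof with the earlier ones. No result from the references is assumed.

*Notation.* We write $g(x)=\nabla f(x)$ and $g_k=g(x_k)$. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm. Thus, for a symmetric positive definite matrix $B$, the number $\|B\|$ is its largest eigenvalue.

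## 2 Algorithm

We seek to minimize a continuously differentiable function $f:R^n\to R$. Given an iterate $x_k$ and a symmetric positive definite matrix $B_k$, the method sets

$$p_k=-B_k^{-1}g_k,\qquad s_k=\lambda_kp_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k. \tag{2.1}$$

The stepsize $\lambda_k>0$ is chosen by means of the conditions

$$f(x_k+\lambda p_k)\le f(x_k)+\sigma_1\lambda g_k^Tp_k, \tag{2.2}$$

$$g(x_k+\lambda p_k)^Tp_k\ge\sigma_2 g_k^Tp_k, \tag{2.3}$$

where $0<\sigma_1<\sigma_2<1$. The *Wolfe-type* line search returns any $\lambda>0$ satisfying both conditions. The *Armijo-type* line search returns the largest $\lambda\in\{1,\rho,\rho^2,\ldots\}$ satisfying (2.2), where $\rho\in(0,1)$.

The next lemma contains everything we need about the BFGS formula. It is standard, and we prove it by writing the update in product form, as in [1].

**Lemma 2.1** *Let $B$ be symmetric positive definite and let $y^Ts>0$. Then*

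$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts} \tag{2.4}$$

*is symmetric positive definite, and*

$$\det B_+=\frac{y^Ts}{s^TBs}\det B,\qquad \|B_+\|\le\|B\|+\frac{\|y\|^2}{y^Ts}. \tag{2.5}$$

**Proof** Put $b=s^TBs$ and $u=y/\sqrt{b\,y^Ts}-Bs/b$. Completing the square gives

$$(I+us^T)B(I+us^T)^T=B-\frac{Bss^TB}{b}+b\Big(u+\frac{Bs}{b}\Big)\Big(u+\frac{Bs}{b}\Big)^T=B_+.$$

Since $\det(I+us^T)=1+s^Tu=\sqrt{y^Ts/b}>0$, positive definiteness and the determinant formula follow. Discarding the negative term in (2.4), we get $v^TB_+v\le\|B\|+\|y\|^2/y^Ts$ for every unit vector $v$, which is the norm bound. $\square$

The method of Li and Fukushima reads as follows.

**Algorithm 1**

**Step 0** Take $x_0\in R^n$, a symmetric positive definite $B_0$, and parameters $0<\sigma_1<\sigma_2<1$, $\rho\in(0,1)$, $\epsilon>0$, $\alpha>0$. Set $k:=0$.

**Step 1** Stop if $g_k=0$. Otherwise compute the quantities (2.1), with $\lambda_k$ given by the Wolfe-type or the Armijo-type line search.

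**Step 2** If

$$y_k^Ts_k\ge\epsilon\|g_k\|^\alpha\|s_k\|^2, \tag{2.6}$$

obtain $B_{k+1}$ by applying (2.4) to $(B_k,s_k,y_k)$. Otherwise set $B_{k+1}:=B_k$.

**Step 3** Increase $k$ by one and return to Step 1.

**Remark.** By Lemma 2.1, every $B_k$ is positive definite. Hence $-g_k^Tp_k=g_k^TB_k^{-1}g_k\ge\|g_k\|^2/\|B_k\|$, and $f(x_k)$ decreases by (2.2). If $f$ is bounded below, summing (2.2) over the iterations gives

$$\sum_{k}\frac{\lambda_k\|g_k\|^2}{\|B_k\|}<\infty. \tag{2.7}$$

## 3 Global Convergence

The algorithm stops only at a stationary point, so we suppose from now on that $g_k\ne0$ for all $k$. We work under the following assumption.

**Assumption A:** The function $f$ is continuously differentiable and bounded below on $R^n$. For some $L>0$,

$$\|g(x)-g(z)\|\le L\|x-z\|\qquad\text{for all }x,z\in\Omega=\{w\in R^n\mid f(w)\le f(x_0)\}. \tag{3.1}$$

The hypotheses of [7] imply Assumption A, because they include (3.1) and make $\Omega$ compact. All iterates lie in $\Omega$. Let

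$$K=\{k\mid\text{(2.6) holds}\},\qquad q_k=\frac{s_k^TB_ks_k}{\|s_k\|^2}=\frac{-g_k^Tp_k}{\|p_k\|^2}.$$

We begin with the usual lower bound on the stepsize.

**Lemma 3.1** *Under Assumption A, either line search gives $\lambda_k\ge\min\{1,\kappa q_k\}$ for all $k$, where $\kappa=\rho(1-\sigma_2)/L$.*

**Proof** Suppose that $\lambda_k<1$. We first find $t\in(0,\lambda_k/\rho)$ such that (2.2) and (2.3) hold with $\lambda=t$. For the Wolfe-type search, take $t=\lambda_k$. For the Armijo-type search, the function

$$\varphi(\lambda)=f(x_k+\lambda p_k)-f(x_k)-\sigma_1\lambda g_k^Tp_k$$

satisfies $\varphi(0)=0$, $\varphi'(0)<0$ and $\varphi(\lambda_k/\rho)>0$. Its minimum over $[0,\lambda_k/\rho]$ is therefore attained at an interior point $t$. There $\varphi(t)<0$ gives (2.2), and $\varphi'(t)=0$ gives (2.3) because $\sigma_1<\sigma_2$.

By (2.2), we have $x_k+tp_k\in\Omega$. So (3.1) and (2.3) yield

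$$Lt\|p_k\|^2\ge\big(g(x_k+tp_k)-g_k\big)^Tp_k\ge(1-\sigma_2)q_k\|p_k\|^2,$$

and hence $\lambda_k\ge\rho t\ge\kappa q_k$. $\square$

This settles the case of finitely many updates.

**Theorem 3.1** *Under Assumption A, if $K$ is finite, then Algorithm 1 with either line search satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof** For large $k$, the matrix $B_k$ is constant and $q_k$ is at least its smallest eigenvalue. By Lemma 3.1, $\lambda_k/\|B_k\|$ is bounded away from zero, so (2.7) gives $\sum_k\|g_k\|^2<\infty$. $\square$

We now prove the main theorem.

**Theorem 3.2** *Under Assumption A, Algorithm 1 with either line search satisfies*

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof** Suppose instead that $\|g_k\|\ge\delta>0$ for all $k$. By Theorem 3.1, the set $K=\{k_1<k_2<\cdots\}$ is infinite. Put $m=\epsilon\delta^\alpha$ and $C=\|B_0\|+L^2/m$. For $k\in K$, conditions (2.6) and (3.1) give $y_k^Ts_k\ge m\|s_k\|^2$ and $\|y_k\|^2/y_k^Ts_k\le L^2/m$. The matrix is unchanged at all other iterations, so $B_{k_1}=B_0$, and (2.5) shows that for $i,j\ge1$,

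$$\|B_{k_i}\|\le Cj\quad(i\le j+1),\qquad\qquad \frac{\det B_{k_{i+1}}}{\det B_{k_i}}\ge\frac{m}{q_{k_i}}. \tag{3.2}$$

Let $J=\{i\mid q_{k_i}\ge m/2\}$. For $i\in J$, Lemma 3.1 gives $\lambda_{k_i}\ge\min\{1,\kappa m/2\}$, while $\|g_{k_i}\|^2/\|B_{k_i}\|\ge\delta^2/(Ci)$. Thus (2.7) implies

$$\sum_{i\in J}\frac1i<\infty. \tag{3.3}$$

Let $N_j$ be the number of elements of $J$ in $\{1,\ldots,j\}$. For $i\le j$, the determinant ratio in (3.2) is at least $2$ if $i\notin J$. If $i\in J$, it is at least $m/(Cj)$, because $q_{k_i}\le\|B_{k_i}\|\le Cj$. Therefore

$$(Cj)^n\ge\det B_{k_{j+1}}\ge2^{\,j-N_j}\Big(\frac{m}{Cj}\Big)^{N_j}\det B_0 .$$

Taking logarithms, we obtain $N_j\ln(2Cj/m)\ge j\ln2-n\ln(Cj)+\ln\det B_0$. Since $\ln2>1/2$, there is $j_0\ge2$ such that $N_j\ge j/(2\ln j)$ for all $j\ge j_0$. Writing $1/i=\sum_{j\ge i}1/(j(j+1))$, we conclude that

$$\sum_{i\in J}\frac1i=\sum_{j=1}^\infty\frac{N_j}{j(j+1)}\ge\sum_{j=j_0}^\infty\frac{1}{2(j+1)\ln j}=\infty,$$

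which contradicts (3.3). $\square$

Theorems 3.1 and 3.2 contain Theorems 3.1–3.3 of [7]. They also hold, under Assumption A, for two variants considered there.

First, the exponent $\alpha$ may vary with $k$ in an interval $[\mu_1,\mu_2]$ with $\mu_1>0$. It suffices to take $m=\epsilon\min\{\delta^{\mu_1},\delta^{\mu_2}\}$ in the last proof.

Second, the Armijo-type search may backtrack on the stronger condition

$$f(x_k+\lambda p_k)\le f(x_k)+\sigma_1\lambda g_k^Tp_k-\eta\|\lambda p_k\|^2,$$

where $\eta>0$ is a constant. This implies (2.2), so (2.7) remains valid. In the proof of Lemma 3.1, add $\eta\lambda^2\|p_k\|^2$ to $\varphi(\lambda)$. The interior minimizer $t$ again satisfies $x_k+tp_k\in\Omega$, and $\varphi'(t)=0$ together with (3.1) gives $(L+2\eta)t\ge(1-\sigma_1)q_k$. The lemma thus holds with $L+2\eta$ in place of $L$, and the proofs of both theorems are unchanged. This proves the global convergence assertion of [7, Theorem 3.5].

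The superlinear convergence statements of [7] require further hypotheses and a separate local analysis, which we do not revisit.

## 4 Conclusion

We have proved the global convergence theorem of Li and Fukushima by one argument for both line searches, with boundedness of the level set relaxed to boundedness of $f$ from below. The proofs in [2, 3, 5, 6, 7, 10, 11] need a stepsize estimate and the determinant formula, as ours does. In addition, they control the quantities $\|B_ks_k\|^2/s_k^TB_ks_k$ through the trace recursion, and they couple the two recursions by a potential function or by the arithmetic–geometric mean inequality. Here that part is replaced by the count in the last paragraph of the proof of Theorem 3.2.

The estimates (3.2) carry strictly less information than those proofs use. For example, the matrices $B_{k_j}=\operatorname{diag}(1,j)$ and vectors $s_{k_j}=(1,j^{-1/2})^T$, taken as abstract sequences, satisfy (3.2) with $C=m=1$. Yet $\|B_{k_j}s_{k_j}\|^2/s_{k_j}^TB_{k_j}s_{k_j}=(j+1)/2$ tends to infinity, and the cosine of the angle between $s_{k_j}$ and $B_{k_j}s_{k_j}$ equals $2\sqrt j/(j+1)$, which tends to zero. So neither the bound on the negative trace terms in [7, Lemma 3.1] nor the Byrd–Nocedal estimate in [7, Lemma 3.2] is implicit in (3.2).

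The price of using less is that our argument does not recover the linear rates that the potential function gives for strongly convex problems [2, 5]. For global convergence of the cautious method, the determinant formula and linear growth of the norm are enough.
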